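# Superlinear Expression Rates of ReLU Networks for Coercive Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a fixed, coercive $d\times d$ matrix, and let $O_A$ map the right-hand side of the associated linear complementarity problem to its solution. Unrolled fixed-point iterations express $O_A$ to accuracy $\varepsilon$ by ReLU networks whose size grows like $|\log\varepsilon|$. We improve this rate for every such $A$, using networks with skip connections and weights of unrestricted length. For real $A$, size $O(|\log\varepsilon|^{2/3})$ suffices, with a prefactor polynomial in $d$ and in the logarithm of the condition number. For integer $A$, size $O(\log|\log\varepsilon|)$ suffices, with a prefactor polynomial in the bit length of $A$. The error is relative in each component, for all data, without nondegeneracy assumptions. If the integer entries are polynomially bounded, then $O_A$, which has $2^d$ linear pieces, is represented exactly with size $\exp(d^{2/3+o(1)})$. For the five-point obstacle problem we show that rational networks with these rates must have long weights.

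## 1 Introduction

Discretized obstacle problems, contact problems and early exercise problems lead to the *linear complementarity problem* (LCP): given $c\in\mathbb R^d$, find $x\in\mathbb R^d$ with

$$x\ge0,\qquad Ax-c\ge0,\qquad x^\top(Ax-c)=0. \tag{1}$$

For coercive $A$ the solution is unique and defines the *solution operator* $O_A:c\mapsto x$. The standard way to express $O_A$ by a neural network is to unroll a convergent iteration [9, 11, 24]. Schwab and Stein [21] developed this approach for variational inequalities in terms of proximal neural networks (ProxNets). Every step gains a fixed number of digits, so that accuracy $\varepsilon$ costs $O(|\log\varepsilon|)$ layers.

Newton-type solvers, such as the primal-dual active set (PDAS) method [13], converge superlinearly near the solution. Section 6 of the report [21] sets out to transfer this behavior to ReLU networks. Its construction, however, uses the identity $GA=A^\top G$ for diagonal $0/1$ matrices $G$, which fails in general. For

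$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad c=\begin{pmatrix}1\\-1\end{pmatrix},$$

the solution is $(1/2,0)^\top$, whereas the update [21, (36)] can only return $0$ or $1/3$ in the first component. We show in Remark 5.4 that no shallow network of moderate size realizes a PDAS step. This leaves the question whether ReLU networks of moderate size can converge superlinearly at all.

The dependence on $d$ is essential here. As $O_A$ is piecewise linear, it has an exact representation [2], but the general constructions enumerate its $2^d$ pieces. To our knowledge, all earlier bounds that are polynomial in $d$ grow at least linearly in $|\log\varepsilon|$. Exact networks of polynomial size are known for maximum flows [12] and, recently, for assignment and matching problems [27]. The slopes of those maps are integers. The slopes of $O_A$ are quotients of minors of $A$, so a network has to *divide by a number that depends on its input*. Emulating the reciprocal function on an interval does not help, since this requires size of order at least $|\log\varepsilon|$, by the piece count in [25].

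We show that this division can be done faster. For a fixed coercive matrix we obtain the following network sizes, where $\varepsilon$ is the componentwise relative error.

| Matrix | Error | Size | Theorem |
|---|---|---|---|
| real, condition number $\kappa$ | $\varepsilon$ | $\mathrm{poly}(d,\log\kappa)\,(1+\lvert\log\varepsilon\rvert)^{2/3}$ | 4.2 |
| integer, $b$-bit entries | $\varepsilon$ | $\mathrm{poly}(d,b)\,\log(2+\lvert\log\varepsilon\rvert)$ | 4.5 |
| integer, $b$-bit entries, principal minors $\le2^n$ | $0$ | $C_\delta\,\mathrm{poly}(d,b)\exp(n^{2/3+\delta})$ | 4.7 |

Here $\kappa$ is the ratio of the norm of $A$ to its coercivity constant, and $\delta>0$ is arbitrary. The second line is quadratic convergence: a fixed increment in size doubles the number of correct digits. The first line also accelerates the contractive ReLU ProxNets of [21] (Corollary 4.3).

These are expression rates in the real-number model. They count weights rather than digits, and the first two improve on linear rates once $|\log\varepsilon|$ exceeds a polynomial in the problem size. We claim no gain in fixed-precision arithmetic.

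### 1.1 Layout

Section 2 introduces the networks and a calculus for them. Section 3 reduces the expression of $O_A$ to division by principal minors of $A$. Section 4 gives three ways to divide, and with them the main results. Section 5 contains lower bounds, and Section 6 lists open questions.

### 1.2 Notation

We write $\varrho(t)=\max(t,0)$, and $e_1,\dots,e_d$ for the unit vectors. For index sets $S,U$, the symbols $v_S$ and $A_{SU}$ denote subvectors and submatrices, and $\Pi_S$ is the coordinate projection onto $S$. We set $D_S:=\det A_{SS}$, with $D_\emptyset=1$. By $\mathrm{poly}(\cdot)$ we mean a polynomial with absolute degree and coefficients.

## 2 ReLU Networks and Complementarity Problems

### 2.1 Setting

**Definition 2.1.** A *network* $\Phi$ is a directed acyclic graph with designated input and output nodes. Every non-input node forms a real affine combination of its predecessors and applies either $\varrho$ or the identity. Biases count as weights. The *size* of $\Phi$ is the number of nonzero weights. Its *depth* is the largest number of non-input nodes on a path.

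Both activations are proximity operators. After identity channels are inserted, a network of size $s$ with $d$ inputs becomes a ProxNet in the sense of [21, Definition 2.2], with at most $s$ layers of width at most $d+s$. The networks that we construct have no biases.

**Assumption 2.2.** There is $\Theta\ge2$ such that $\|A\|_2\le\Theta$ and $v^\top Av\ge\Theta^{-1}\|v\|_2^2$ for all $v\in\mathbb R^d$.

Symmetry is not required. Since $O_A(c)=O_{tA}(tc)$ for $t>0$, rescaling allows us to take $\Theta=\max(2,\sqrt\kappa)$.

Principal submatrices inherit Assumption 2.2. Their real eigenvalues are positive and their singular values lie in $[\Theta^{-1},\Theta]$. The matrix

$$M_S:=A\Pi_S+\mathrm{Id}-\Pi_S$$

is block triangular with diagonal blocks $A_{SS}$ and $\mathrm{Id}$. Hence

$$\det M_S=D_S\in[\Theta^{-d},\Theta^d],\qquad\|M_S^{-1}\|_2\le1+\Theta+\Theta^2\le\Theta^3. \tag{2}$$

### 2.2 Network Calculus

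Suppose that a network has computed a number $R\ge0$, called the *scale*. A bit $\beta\in\{0,1\}$ is *given at scale $R$* if the number $\beta R$ is available. Index sets and integers are given by their bits. A signal $y$ is *bounded* if $|y|\le BR$, with a constant $B$ that does not depend on the input. The value of $B$ will affect the weights, but never the size.

Maxima and minima of two numbers have constant size. So does the comparator

$$H_G(t,R):=\min\big(R,\varrho(R+Gt)\big)=\begin{cases}R,&t\ge0,\\0,&t\le-R/G,\end{cases}\qquad G>0. \tag{3}$$

**Lemma 2.3.** *A Boolean circuit with $T$ gates can be evaluated at scale $R$ with size $O(T)$. A bounded signal can be multiplied exactly by a $k$-bit integer, given at scale $R$, with size $O(k)$.*

*Proof.* The gates AND, OR and NOT are $\min$, $\max$ and $t\mapsto R-t$. For a bit $\beta$ and $|y|\le BR$,

$$\beta y=\max\big(-B\beta R,\min(y,B\beta R)\big).$$

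For an integer, sum over its binary digits, and use $y-2\beta y$ for the sign. ∎

**Lemma 2.4.** *Let $S$ be given at scale $R$. On bounded signals, the maps $y\mapsto D_Sy$ and $v\mapsto D_SM_S^{-1}v$ are realized exactly with sizes $O(d^6)$ and $O(d^7)$.*

*Proof.* Write $M=M_S$. By Lemma 2.3, $v\mapsto Mv$ costs $O(d^2)$. For $i\le d$, the map $y\mapsto\operatorname{tr}(M^i)y=\sum_j(M^i(ye_j))_j$ therefore costs $O(d^4)$. Let $\chi_k$ be the $k$-th elementary symmetric function of the eigenvalues of $M$, so that $\chi_0=1$ and $\chi_d=D_S$. Newton's identities

$$\chi_ky=\frac1k\sum_{i=1}^k(-1)^{i-1}\operatorname{tr}(M^i)\,(\chi_{k-i}y)$$

give $\chi_1y,\dots,\chi_dy$ at cost $O(d^6)$. The second map is $\sum_{k=0}^{d-1}(-1)^kM^k(\chi_{d-1-k}v)$, by the Cayley–Hamilton theorem. Every intermediate signal is one of finitely many linear functions of $y$ or $v$, and is thus bounded. ∎

## 3 Reduction of the Solution Operator to Division

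Reading the input to $|\log\varepsilon|$ digits would already exceed our size bounds. Instead we read a few digits, determine the status of one constraint, eliminate it exactly, and repeat at the scale of the remainder. This way of fixing variables goes back to Tardos [23] and to Frank and Tardos [10]. We combine it with bit extraction [3], medians of shifted copies [18], and the counting argument of Adleman [1]. A passage from efficient algorithms to exact networks for support functions of polytopes is given in [27].

### 3.1 Elimination of Constraints

Let Assumption 2.2 hold. For $c\in\mathbb R^d$ put $x=O_A(c)$, $\mu=Ax-c$ and $z=x-\mu$. By (1), $x_j=\varrho(z_j)$ and $\mu_j=\varrho(-z_j)$.

**Definition 3.1.** A *state* is a partition $(S,Z,U)$ of $\{1,\dots,d\}$. It is *correct* for $c$ if $z_j>0$ on $S$ and $z_j<0$ on $Z$. Its *reduced datum* is $\bar c:=\Pi_UM_S^{-1}c$.

**Lemma 3.2.** *For a correct state, $\|\bar c\|_2\le\Theta^5\|z_U\|_2$, and $\bar c=0$ implies $z_U=0$.*

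*Moreover, there are an integer $\nu=O(\log(d\Theta))$ and a Boolean circuit of size $\mathrm{poly}(d,\log\Theta)$ with the following property. Given a correct state with $\bar c\ne0$, and a vector $k\in\mathbb Z^d$ with*

$$\big\|k-2^\nu\bar c/\|\bar c\|_\infty\big\|_\infty\le1,$$

*it returns an index $j\in U$ with $|z_j|\ge\frac12\|z_U\|_\infty$, together with the sign of $z_j$.*

*Proof.* We have $x_Z=0$ and $\mu_S=0$. Eliminating $x_S$ from $Ax-\mu=c$ gives

$$\bar Ax_U-\mu_U=\bar c_U,\qquad\bar A:=A_{UU}-A_{US}A_{SS}^{-1}A_{SU}.$$

Thus $x_U$ solves the LCP with data $(\bar A,\bar c_U)$, and $\|\bar A\|_2\le\Theta+\Theta^3\le\Theta^4$. Extend $v\in\mathbb R^U$ to a vector $w$ by $w_S=-A_{SS}^{-1}A_{SU}v$ and $w_Z=0$. Then $v^\top\bar Av=w^\top Aw\ge\Theta^{-1}\|v\|_2^2$. The first two assertions follow.

By positive homogeneity, assume $\|\bar c\|_\infty=1$. Then $\|z_U\|_\infty\ge d^{-1/2}\Theta^{-5}$ and $\|x_U\|_2\le\Theta\sqrt d$. The circuit stores $A$, rounded to $\nu$ binary places, and forms the corresponding Schur complement $\bar A'$. There is an absolute constant $C$ such that, for $\nu$ at least a large multiple of $\log(d\Theta)$,

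$$\|\bar A'-\bar A\|_2\le(d\Theta)^C2^{-\nu}\le(2\Theta)^{-1}.$$

The circuit then computes the exact solution $x'$ of the LCP with matrix $\bar A'$ and datum $c'=2^{-\nu}k_U$. Rational LCPs with positive semidefinite, possibly nonsymmetric matrices are solvable in polynomial time [15], so polynomial size suffices.

Adding the variational inequalities for $x_U$ and $x'$ yields

$$\|x_U-x'\|_2\le2\Theta\big(\|\bar A-\bar A'\|_2\|x_U\|_2+\|\bar c_U-c'\|_2\big).$$

For a suitable $\nu=O(\log(d\Theta))$, the vector $z'=x'-(\bar A'x'-c')$ therefore satisfies $\|z'-z_U\|_\infty\le\frac14\|z_U\|_\infty$. The circuit returns an index that maximizes $|z'_j|$, and the sign of $z'_j$. ∎

Start from $S_0=Z_0=\emptyset$. As long as the reduced datum is nonzero, move the index supplied by Lemma 3.2 from $U$ to $S$ or to $Z$, according to its sign. This produces correct states $(S_i,Z_i,U_i)$ with reduced data $\bar c_i$. It stops at some $\ell\le d$ with $\bar c_\ell=0$. Write $M_i:=M_{S_i}$.

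**Lemma 3.3.** *Let $x^{(i)}:=\Pi_{S_i}M_i^{-1}\bar c_{i-1}$. Then*

$$\bar c_i=\Pi_{U_i}M_i^{-1}\bar c_{i-1},\qquad x=\sum_{i=1}^\ell x^{(i)},\qquad\sum_{i=1}^\ell|x^{(i)}_j|\le2d^{3/2}\Theta^{3d+5}x_j\quad\text{for all }j. \tag{4}$$

*Proof.* The vector $t=M_{i-1}^{-1}c-\bar c_{i-1}$ is supported on $S_{i-1}\cup Z_{i-1}$, where the columns of $M_{i-1}$ and $M_i$ agree. Also $M_{i-1}\bar c_{i-1}=\bar c_{i-1}$. Hence $c=M_it+\bar c_{i-1}$, that is,

$$M_i^{-1}c=t+M_i^{-1}\bar c_{i-1}.$$

Applying $\Pi_{U_i}$ gives the first identity. Applying $\Pi_{S_i}$ gives

$$\Pi_{S_i}M_i^{-1}c=\Pi_{S_{i-1}}M_{i-1}^{-1}c+x^{(i)}.$$

At termination $z_{U_\ell}=0$, so that $M_\ell z=c$ and $x=\Pi_{S_\ell}M_\ell^{-1}c$. The second identity follows by summation.

If $x_j=0$, then $j$ lies in no $S_i$, and all $x_j^{(i)}$ vanish. Otherwise, let $j$ enter $S$ at step $i_0$. Then $x_j^{(i)}=0$ for $i<i_0$. For $i\ge i_0$, the first identity, (2) and Lemma 3.2 give

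$$|x_j^{(i)}|\le\Theta^{3d}\|\bar c_{i_0-1}\|_2\le2\sqrt d\,\Theta^{3d+5}x_j.\qquad∎$$

### 3.2 Realization by a Network

**Definition 3.4.** A *divider with tolerance $\eta\ge0$*, for the matrix $A$, is a network without biases that has the following property. For every $S$ there is $\theta_S\in\mathbb R$ with $|\theta_SD_S-1|\le\eta$, such that the network returns $\theta_Sy$ when given $R$, the set $S$ at scale $R$, and any $y$ with $|y|\le R$.

By rescaling its input and output, a divider can be applied to any bounded signal.

**Theorem 3.5.** *Let Assumption 2.2 hold and put $\Gamma:=4d^{5/2}\Theta^{3d+5}$. If there is a divider of size $T$ with tolerance $\eta\le1/d$, then there is a network $\Phi$ of size at most $\mathrm{poly}(d,\log\Theta)(1+T)$ with*

$$|\Phi(c)_j-O_A(c)_j|\le\Gamma\eta\,O_A(c)_j\qquad\text{for all }c\in\mathbb R^d\text{ and all }j.$$

*Proof. Step 1: rounding.* Let $G=4d^2$, and let $s\in\{0,1/G,\dots,(G-1)/G\}$ be a *shift*. For $R>0$ and $|v|\le R$, start from $t=2^\nu(v+R)+sR\in[0,2^{\nu+2}R)$. For $k=\nu+1,\dots,0$, compute

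$$h_k=H_G(t-2^kR,R),\qquad t\leftarrow t-2^kh_k.$$

Call $s$ *admissible* for $v/R$ if the fractional part of $2^\nu v/R+s$ is at most $1-1/G$. In that case one of the two alternatives in (3) applies at each step. The $h_k$ are then the bits of $2^\nu+\lfloor2^\nu v/R+s\rfloor$ at scale $R$. For given $v/R$, at most one shift is inadmissible.

*Step 2: one run.* Fix shifts $s_1,\dots,s_d$. We build a network with $d$ stages. Put $\Lambda_0=1$ and $\Lambda_i=D_{S_1}\cdots D_{S_i}>0$. Stage $i$ receives

$$c_{i-1}=\Lambda_{i-1}\bar c_{i-1},\qquad R_i=\|c_{i-1}\|_\infty,$$

and all earlier states at scale $R_i$. It proceeds as follows.

1. It rounds the components of $c_{i-1}/R_i$ with shift $s_i$, and obtains $(S_i,Z_i,U_i)$ from Lemma 3.2.
2. It computes $w=D_{S_i}M_i^{-1}c_{i-1}$ by Lemma 2.4. From this it forms $\Pi_{U_i}w=\Lambda_i\bar c_i=c_i$ and $\Pi_{S_i}w=\Lambda_ix^{(i)}$.
3. It passes each component of $\Pi_{S_i}w$ through $i$ copies of the divider, with the sets $S_1,\dots,S_i$. The result is added to the output.
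4. It computes the bounded signal $R_{i+1}$ and multiplies it by each state bit. This gives the states at scale $R_{i+1}$.

If $R_i=0$, then all inputs of stage $i$ vanish. So do all signals of this and the later stages, because there are no biases.

Call the sequence of shifts *good* for $c$ if, in every stage with $R_i>0$, the shift is admissible for all components. For a good sequence the output is $\sum_{i\le\ell}(1+\eta_i)x^{(i)}$, where $|\eta_i|\le(1+\eta)^d-1\le2d\eta$. By (4), it satisfies the asserted bound.

The input of stage $i$ does not depend on $s_i$. Independent, uniformly distributed shifts are therefore good for a fixed $c$ with probability at least $1-d^2/G=3/4$.

*Step 3: all data at once.* Consider the linear forms $c\mapsto a\bar c_j+a'\bar c_{j'}$, for all $3^d$ states, all $j,j'$, and all integers with $|a|,|a'|\le2^\nu G$. Their number $F$ satisfies $\log F=O(d+\nu)$, and they have at most $(2F+1)^d$ sign patterns.

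For every state, the sign pattern determines whether $\bar c=0$. If $\bar c\neq0$, it also determines the position of each number $2^\nu G\bar c_j/\|\bar c\|_\infty$ relative to the integers. It thus determines admissibility and the rounded values for every shift. By induction over the stages, it determines which sequences are good.

Draw $r$ sequences independently, with $r$ odd. By Hoeffding's inequality, at least half of them fail for a given pattern with probability at most $e^{-r/8}$. Hence some $r=O(d(d+\nu))$ sequences contain a good majority for every $c$.

Run these $r$ networks in parallel and take the componentwise median, which costs $O(dr^2)$ by sorting. If a majority of the values lies in an interval, then so does their median. This proves the theorem. ∎

## 4 Superlinear Expression Rates

### 4.1 Real Matrices

Multiplication by $D_S$ is exact, at a cost independent of the accuracy. Given an approximate reciprocal with $m$ correct digits, $r$ terms of a Neumann series yield $mr$ digits. Evaluated directly, the series also costs $mr$.

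We avoid this cost by storing the *logarithm* of the approximate reciprocal in binary. Any power of it is then as cheap to apply as the number itself. With the scheme of Paterson and Stockmeyer [20], only $O(\sqrt r)$ such powers are applied.

**Lemma 4.1.** *Under Assumption 2.2, for every $m\in\mathbb N$ there is a divider with tolerance $2^{-m^3}$ and size at most $\mathrm{poly}(d,\log\Theta)\,m^2$.*

*Proof.* Let $\lambda=\Theta^{-d}D_S\in[\Theta^{-2d},1]$ and $k_0=\lceil\log_2(2d\log_2\Theta)\rceil$. Let $\beta_{k_0},\dots,\beta_{-m}$ be the binary digits of $-\log_2\lambda$ down to place $2^{-m}$, and put

$$u=\prod_{k=-m}^{k_0}2^{\beta_k2^k},\qquad\xi=\lambda u.$$

Then $2^{-2^{-m}}<\xi\le1$, and so $0\le1-\xi\le2^{-m}$.

To compute the digits, start from $v=\lambda R$, which Lemma 2.4 provides. For $k=k_0,\dots,-m$, set

$$\beta_kR=H_G\big(R-2^{2^k}v,\,R\big),\qquad v\leftarrow v+\big(2^{2^k}-1\big)\beta_kv.$$

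As $S$ varies, the correct values of $v/R$ form a finite set. Hence a single, sufficiently large $G$ makes all these comparisons exact.

Once the digits are known, a bounded signal $y$ is multiplied by $u^j$ through the updates

$$y\leftarrow y+\big(2^{j2^k}-1\big)\beta_ky,\qquad k=-m,\dots,k_0.$$

This costs $O(m+k_0)$, *independently of $j$*.

Consider the polynomial

$$P(t)=\frac{1-(1-t)^{m^2}}{t}=\sum_{j=0}^{m-1}t^{mj}\sum_{i=0}^{m-1}\gamma_{i+mj}\,t^i,\qquad\gamma_k=(-1)^k\binom{m^2}{k+1}.$$

We compute $P(\xi)y$ in three steps.

1. Form $y_i=\xi^iy$ for $0\le i<m$. This takes fewer than $m$ multiplications each by $\lambda$ and by $u$.
2. Form $g_j=\sum_i\gamma_{i+mj}y_i$ for $0\le j<m$. This takes $m^2$ weights.
3. Form $\sum_j(\xi^m)^jg_j$ by Horner's rule. Each of the $m-1$ steps takes $m$ multiplications by $\lambda$ and one by $u^m$.

Every signal is $y$ or $R$ times one of finitely many constants, and is thus bounded. The total size is $O(m^2d^6+m(m+k_0))$.

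Finally, return $\theta_Sy$ with $\theta_S=\Theta^{-d}uP(\xi)$. Then

$$|1-\theta_SD_S|=|1-\xi P(\xi)|=(1-\xi)^{m^2}\le2^{-m^3}.\qquad∎$$

**Theorem 4.2.** *Let $A\in\mathbb R^{d\times d}$ satisfy Assumption 2.2, and let $0<\varepsilon<1$. There is a network $\Phi$ such that*

$$|\Phi(c)_j-O_A(c)_j|\le\varepsilon\,O_A(c)_j\qquad\text{for all }c\in\mathbb R^d\text{ and all }j, \tag{5}$$

*and*

$$\operatorname{size}(\Phi)\le\mathrm{poly}(d,\log\Theta)\,(1+|\log\varepsilon|)^{2/3}.$$

*Proof.* Apply Theorem 3.5 to the divider of Lemma 4.1 with $m=\lceil(\log_2(\Gamma/\varepsilon))^{1/3}\rceil$, and note that $\log\Gamma=O(d\log\Theta)$. ∎

By (5), $\Phi(c)$ is nonnegative and vanishes precisely on the contact set $\{j:x_j=0\}$, also for degenerate data.

The theorem applies to the bias-to-solution operators of [21, Example 3.4] with ReLU activations.

**Corollary 4.3.** *Let $W_i\in\mathbb R^{d_i\times d_{i-1}}$ for $i=1,\dots,m$, with $d_0=d_m$. Suppose that $\|W_i\|_2\le\omega_i$, where $\omega_i>0$ and $L:=\prod_i\omega_i<1$. Consider the map from $(b_1,\dots,b_m)$ to the fixed point*

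$$x_i=\varrho(W_ix_{i-1}+b_i),\qquad x_0=x_m.$$

*With $d=\sum_{i=1}^m d_i$, this map is expressed to componentwise relative error $\varepsilon\in(0,1)$ with size at most $\mathrm{poly}\big(d,\log\frac2{1-L}\big)(1+|\log\varepsilon|)^{2/3}$.*

*Proof.* Multiply $x_i$ and $b_i$ by $a_i=L^{i/m}/(\omega_1\cdots\omega_i)$, and note that $a_0=a_m=1$. The system becomes $x=\varrho(Wx+c)$, with a block cyclic matrix satisfying $\|W\|_2\le L^{1/m}$. This is (1) with $A=\mathrm{Id}-W$. Assumption 2.2 holds with $\Theta=2m/(1-L)$, and the rescaling does not affect componentwise relative errors. ∎

### 4.2 Integer Matrices: Quadratic Convergence

Let now $A\in\mathbb Z^{d\times d}$ satisfy $|A_{ij}|\le2^b$, with $b\ge1$, and $v^\top Av>0$ for $v\ne0$. Rational matrices reduce to this case by scaling. Since $\det(A+A^\top)\ge1$, Assumption 2.2 holds with $\Theta=(2^{b+1}d)^d$. Let $n\in\mathbb N$ be such that $D_S\le2^n$ for all $S$. One can always take $n=\lceil d(b+\log_2d)\rceil$.

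A *straight-line program of length $t$* is a sequence of integers $X_0=1,X_1,\dots,X_t$, in which each term after the first is a sum, difference or product of two earlier terms. The $X_i$ may be huge, but they do not depend on the input and can serve as weights. Their remainders modulo $D_S$ do depend on the input, but they are short.

**Lemma 4.4.** *If a straight-line program of length $t\ge1$ computes $X_t\ne0$, then there is a divider with tolerance $2^n/|X_t|$ and size at most $\mathrm{poly}(d,b)\,t$. If every $D_S$ divides $X_t$, the tolerance is zero.*

*Proof.* A Boolean circuit of size $\mathrm{poly}(d,b)$ computes $D=D_S$ from $S$. Write $X_i=q_iD+r_i$ with $0\le r_i<D$. We compute the bits of $r_i$ and the real signal $q_iy$, by induction on $i$. The case $i=0$ is immediate, since $q_0,r_0\in\{0,1\}$. For the induction step,

$$\begin{aligned}X_i=X_j\pm X_k&\implies q_iy=q_jy\pm q_ky+\frac{r_j\pm r_k-r_i}{D}\,y,\\X_i=X_jX_k&\implies q_iy=X_j\,(q_ky)+r_k\,(q_jy)+\frac{r_jr_k-r_i}{D}\,y.\end{aligned}$$

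The remainder $r_i$ and the two fractions are integers of modulus at most $D$. Boolean circuits of size $\mathrm{poly}(d,b)$ compute them from $r_j$, $r_k$ and $D$. The factor $X_j$ is a weight. By Lemma 2.3, each step therefore costs $\mathrm{poly}(d,b)$.

Return $\theta_Sy$ with $\theta_S=q_t/X_t$. Then $1-\theta_SD=r_t/X_t$. ∎

**Theorem 4.5.** *Let $A$ be a coercive integer matrix with $|A_{ij}|\le2^b$, and let $0<\varepsilon<1$. There is a network $\Phi$ satisfying (5) with*

$$\operatorname{size}(\Phi)\le\mathrm{poly}(d,b)\,\log(2+|\log\varepsilon|).$$

*Proof.* Repeated squaring computes $2^{2^k}$ with length $k+1$. Take $n=\lceil d(b+\log_2d)\rceil$ and the least $k$ with $2^k\ge n+\log_2(\Gamma/\varepsilon)$. Then apply Lemma 4.4 and Theorem 3.5. ∎

### 4.3 Integer Matrices: Exact Representation

For exactness we need a short program for a common multiple of all integers up to $2^n$. Cheng [8] obtained such programs from elliptic curves, assuming a conjecture on smooth numbers. We follow his argument. To avoid the conjecture we use curves of genus two, as proposed for factoring by Lenstra, Pila and Pomerance [17].

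We rely on four known results. An integer is *$y$-smooth* if it has no prime factor above $y$, and $\Psi(x,y)$ counts the $y$-smooth positive integers up to $x$.

**(F1)** [17, Theorem 1.1] For all large primes $p$, and all but $O(\sqrt p)$ odd integers $N$ with $|N-p^2|\le p^{3/2}/2$, there are $\Omega(p^{9/2}/\log^3p)$ squarefree quintics $f\in\mathbb F_p[u]$ such that the Jacobian of $v^2=f(u)$ has exactly $N$ rational points.

**(F2)** [26, Theorem 1.1] Fix $\delta>0$. As $x\to\infty$, uniformly for $x^{2/3}\le h\le x$ and $\exp((\log x)^{2/3+\delta})\le y\le x$,

$$\Psi(x+h,y)-\Psi(x,y)\sim h\,\Psi(x,y)/x.$$

In this range, $\Psi(x,y)\ge x\exp(-(\log x)^{1/3})$ for large $x$, by [6].

**(F3)** [7] Over any field of characteristic different from two, Cantor's algorithm adds points on such a Jacobian with a bounded number of field operations and zero tests.

**(F4)** [14, Appendix] For an abelian variety over $\mathbb Q$, reduction at an odd prime of good reduction is injective on the rational torsion points.

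**Lemma 4.6.** *For every $\delta>0$ and all sufficiently large $n$, some straight-line program of length at most $\exp(n^{2/3+\delta})$ computes a nonzero common multiple of $1,\dots,2^n$.*

*Proof.* Assume $\delta<1/3$. Put $Y=\lceil\exp((2n)^{2/3+\delta/2})\rceil$ and $E=(Y!)^{3n}$. Let $p$ be a prime with $Y<p\le2^n$. Call a squarefree quintic over $\mathbb F_p$ *good* if the order of its Jacobian is $Y$-smooth. That order is at most $2^{3n}$, so it then divides $E$.

*Step 1: many quintics are good.* Let $x=p^2$, $h=p^{3/2}/2$ and $y=\exp((\log x)^{2/3+\delta/2})\le Y$. Apply (F2) to the intervals $(x,x+h]$, $(x/2,(x+h)/2]$ and $(x/2,x]$. It follows that the number of *odd* $y$-smooth integers in $(x,x+h]$ is

$$\big(\tfrac12+o(1)\big)\,h\,\Psi(x,y)/x=\Omega\big(p^{3/2}\exp(-(\log x)^{1/3})\big).$$

The $O(\sqrt p)$ exceptions in (F1) are negligible in comparison. Hence there are $\Omega(p^6/(n^3Y))$ good quintics.

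The set of good quintics is invariant under translations of $u$, and each curve has at least $p-4\sqrt p\ge p/2$ affine points. Averaging over translations shows that $\Omega(p^6/(n^3Y))$ tuples $a\in\mathbb F_p^6$ give a good quintic

$$f_a(u)=a_5u^5+\dots+a_1u+a_0^2.$$

*Step 2: few integer curves serve all primes.* Draw $a\in\{0,\dots,21\cdot2^n-1\}^6$ uniformly from the residue class modulo $21$ defined by

$$f_a\equiv u^5-u,\ \ a_0\equiv0\pmod3,\qquad f_a\equiv u^5+1,\ \ a_0\equiv1\pmod7.$$

Each residue of $a$ modulo $p$ has probability at least $(2p)^{-6}$. So $f_a$ is good modulo $p$ with probability $\Omega(1/(n^3Y))$. By a union bound, there is a list of $O(n^4Y)$ tuples that contains a good one for each of our primes.

For each listed $a$, let $P_a=[(0,a_0)-\infty]$, a point on the Jacobian over $\mathbb Q$. The curve has good reduction at $3$ and $7$. Modulo $3$, the point $(0,a_0)$ is a Weierstrass point, so $2P_a$ reduces to zero. Modulo $7$ it is not, so $2P_a\ne0$. By (F4), $P_a$ has infinite order.

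*Step 3: the program.* Compute $E\,P_a$ over $\mathbb Q$ by doubling and adding, and test whether it is zero. Store rational numbers as unreduced fractions. By (F3), the integers in this run form a straight-line program of length $O(n+\log E)$. Let $X_a$ be the product of the nonzero ones.

Suppose that $f_a$ is good modulo $p$ and that $p\nmid X_a$. Then all denominators are invertible modulo $p$, and every zero test has the same outcome over $\mathbb F_p$ as over $\mathbb Q$. The run over $\mathbb F_p$ thus reports $E\,P_a\ne0$. This is impossible, since the group order divides $E$.

Therefore $Y!\prod_aX_a$ is nonzero and divisible by all primes up to $2^n$. After $\lceil\log_2n\rceil$ squarings, it is divisible by all integers up to $2^n$. The total length is $O(n^5Y^2\log Y)$, which is at most $\exp(n^{2/3+\delta})$ for large $n$. ∎

**Theorem 4.7.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. Let $A$ be a coercive integer matrix with $|A_{ij}|\le2^b$ and all principal minors at most $2^n$. Then there is a network $\Phi$ with $\Phi=O_A$ on $\mathbb R^d$ and*

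$$\operatorname{size}(\Phi)\le C_\delta\,\mathrm{poly}(d,b)\exp\big(n^{2/3+\delta}\big).$$

*In particular, size $\exp(d^{2/3+o(1)})$ suffices if the entries are bounded by a fixed polynomial in $d$.*

*Proof.* Lemmas 4.4 and 4.6 give a divider with tolerance zero, to which we apply Theorem 3.5. For polynomially bounded entries, one can take $n=O(d\log d)$. ∎

## 5 Lower Bounds

### 5.1 Optimality of the Doubly Exponential Rate

Let $\epsilon_s(A)$ be the infimum of $\sup_{\|c\|_\infty\le1}\|\Phi(c)-O_A(c)\|_\infty$ over all networks of size at most $s$, with arbitrary real weights. For integer $A$, Theorem 4.5 shows that $\epsilon_s(A)$ decays doubly exponentially. As long as it is positive, it cannot decay faster, up to the power of $s$ in the exponent.

**Proposition 5.1.** *There is an absolute constant $C$ such that, for every coercive integer matrix with $|A_{ij}|\le2^b$ and every $s$,*

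$$\epsilon_s(A)=0\qquad\text{or}\qquad\epsilon_s(A)\ge2^{-b\,2^{C(s+d)^2}}.$$

*Proof.* There are finitely many relevant graphs and choices of activations, so we may fix one. Attainability of the error $\epsilon$ is then a first-order statement over the reals. It says that there exist weights such that, for all $c$ in the unit cube, all $x$ satisfying (1), and all node values satisfying the network equations, the error is at most $\epsilon$.

This formula has two quantifier blocks of $O(s+d)$ variables. Its polynomials have degree at most two and integer coefficients with $O(b)$ bits. By quantifier elimination [4, Theorem 14.16], it is equivalent to a Boolean combination of sign conditions on polynomials in $\mathbb Z[\epsilon]$ with coefficients of $b\,2^{O((s+d)^2)}$ bits. The infimum is a root of a nonzero polynomial among these. Cauchy's bound for nonzero roots gives the claim. ∎

### 5.2 Example: The Obstacle Problem

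Let $A$ be the five-point Dirichlet Laplacian on the $N\times N$ grid, with $d=N^2$. Its entries are $4$ on the diagonal and $-1$ for neighboring nodes. By Hadamard's inequality $D_S\le4^d$, so Theorem 4.7 applies with $n=2d$.

We show that even the simplest data produce exponentially many primes in the denominators of the solution. The tool is expansion modulo primes, which is familiar from the study of continued fractions [5].

**Lemma 5.2.** *There is $\alpha_0>0$ such that, for all large $N$, some grid node $v$ has the following property. For every odd prime $p\le e^{\alpha_0d}$ there is $c\in\{-1,0,1\}^d$ such that $p$ divides the reduced denominator of $O_A(c)_v$. This denominator is at most $4^d$.*

*Proof.* Traverse the rows $1,4,7,\dots$ below row $N$, and join them alternately along the last and the first column. This gives an induced path $v_1,\dots,v_\ell=:v$. If $v_k=(i,j)$ lies in one of these rows, with $i$ odd and $3\le i\le N-2$, we may attach the leaf $(i,j+1)$. Put $\sigma_k=1$ if we attach a leaf to $v_k$, and $\sigma_k=0$ otherwise. Each choice gives an induced tree $S$.

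Take $c=e_v-\sum_{w\notin S}e_w$. Let $x_S=A_{SS}^{-1}e_v\ge0$, and $x=0$ outside $S$. Summing the equations on $S$ gives

$$\sum_{w\in S}(4-\deg_Sw)\,x_w=1.$$

The values of $x$ at the neighbors of any node outside $S$ therefore sum to at most one. Hence $Ax\ge c$, and $x=O_A(c)$. The denominator of $x_v$ divides $D_S\le4^d$.

Elimination along the path shows that $x_v=g_\ell$, where

$$g_0=0,\qquad g_k=\varphi(\tau^{\sigma_k}g_{k-1}),\qquad\varphi(g)=\frac1{4-g},\qquad\tau(g)=g+\frac14.$$

These Möbius maps come from $\mathrm{SL}_2(\mathbb Z[1/2])$, so they permute $\mathbb P^1(\mathbb F_p)$. It remains to choose the leaves so that $g_\ell\equiv\infty\pmod p$.

The path contains $\Omega(d)$ disjoint blocks of three consecutive nodes whose outer nodes admit leaves. Such a block acts by

$$\varphi^3\,\tilde\tau^{\sigma'}\tau^{\sigma},\qquad\tilde\tau:=\varphi^{-2}\tau\varphi^2,$$

with freely chosen $\sigma,\sigma'\in\{0,1\}$. In the coordinate $h=4g-15$ we have $\varphi^2(g)=\frac14-\frac1{4h}$. Thus $\tau$ becomes $h\mapsto h+1$, and $\tilde\tau$ becomes $h\mapsto h/(1-h)$. These correspond to standard generators of $\mathrm{SL}_2(\mathbb Z)$.

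By Selberg's theorem, in the form of [19, Theorem 4.4.2], there is an absolute $\gamma>0$ such that

$$|X\cup\tau X\cup\tilde\tau X|\ge(1+\gamma)|X|\qquad\text{for }X\subset\mathbb P^1(\mathbb F_p),\quad|X|\le\tfrac{p+1}2.$$

The same holds for the inverse maps. Attach no leaves outside the blocks, so that the remaining nodes act by fixed permutations.

After $O(\log p)$ blocks, more than half of $\mathbb P^1(\mathbb F_p)$ is reachable from $g_0$. The same is true backward from $g_\ell=\infty$. If $\log p\le\alpha_0d$ with $\alpha_0$ small, the two sets intersect at a point of the path between blocks. This gives the required choice. ∎

**Theorem 5.3.** *There is $\alpha>0$ such that the following holds for the five-point Laplacian and all large $d=N^2$.*

1. *Let $\Phi$ have rational weights. Let $Q$ be the product of their denominators, and $Q_0$ the least common multiple. If $\log Q_0\le e^{\alpha d}$, then*
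$$\max_{c\in\{-1,0,1\}^d}\|\Phi(c)-O_A(c)\|_\infty\ge4^{-d}/Q.$$
2. *Let $\Phi$ have real weights and depth $L$. If $\Phi=O_A$ on $\{-1,0,1\}^d$, then $\operatorname{size}(\Phi)\ge e^{\alpha d/L}-1$.*

*Proof.* Put $\alpha=\alpha_0/2$, and let $v$ be as in Lemma 5.2. Regard biases as edges from a constant input $1$. For $c\in\{-1,0,1\}^d$,

$$\Phi(c)_v=\sum_\pi a_\pi(c)\,w_\pi,\qquad a_\pi(c)\in\{-1,0,1\}. \tag{6}$$

Here $\pi$ runs over the paths from the inputs to the output $v$, and $w_\pi$ is the product of the weights on $\pi$.

For the first claim, (6) gives $Q\,\Phi(c)_v\in\mathbb Z$. By the prime number theorem, some odd prime $p\le e^{\alpha_0d}$ does not divide $Q_0$, and hence does not divide $Q$. For the corresponding $c$ from Lemma 5.2, the fractions $\Phi(c)_v$ and $O_A(c)_v$ are distinct. Their denominators are at most $Q$ and $4^d$, which gives the bound.

The second claim is a counting variant of the dimension arguments in [16, 22]. Each denominator in Lemma 5.2 has at most $2d$ prime factors. We can therefore select $m=\Omega(e^{\alpha_0d}/d^2)$ values $O_A(c)_v$ in succession, such that each denominator has a prime factor dividing none of the earlier ones. The $2^m$ subset sums of these values are distinct.

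By (6), each subset sum is an integer combination of the $w_\pi$ with coefficients in $[-m,m]$. If there are $K$ paths, then $(2m+1)^K\ge2^m$. Hence $K\ge e^{\alpha d}$ for large $d$. Since $K\le(\operatorname{size}(\Phi)+1)^L$, the claim follows. ∎

**Remark 5.4.** By the first claim, a rational network with error $\varepsilon$ on the unit cube satisfies

$$\log Q\ge\min\big(e^{\alpha d},\,|\log\varepsilon|-d\log4\big).$$

The rates of Section 4 are thus out of reach for short rational weights. Moreover, if a fixed rational network with fewer than $e^{\alpha d}$ bits is iterated $k$ times, then $Q_0$ stays fixed and $\log Q$ grows linearly in $k$. Its uniform error decays at most geometrically.

The proof of the second claim allows further inputs with values in $\{-1,0,1\}$. For the data of Lemma 5.2, one PDAS step from $x^0=0$ and $\mu^0=\sum_{w\notin S}e_w$ returns the solution. An exact realization of this step at bounded depth, as sought in [21, Proposition 6.5], therefore requires size $e^{\Omega(d)}$.

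## 6 Conclusions

For every fixed coercive matrix, ReLU networks with unrestricted weights express the LCP solution operator at a superlinear rate, with an overhead polynomial in the dimension and in the logarithm of the condition number. For integer matrices the convergence is quadratic. For polynomially bounded integer entries, exact representation is possible with subexponential size. All three results come from one reduction, which isolates division by principal minors as the only source of error.

Two questions remain open. We do not know whether the exponent $2/3$ for real matrices is optimal. We also prove no superpolynomial lower bound for exact networks when both the depth and the real weights are unrestricted.
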